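# The total mass of density estimators of Bernstein type, with an application to toric Kähler metrics

Claude

*Autonomous unpublished manuscript*

A histogram smoothed by the $n$-fold convolution of a lattice distribution with mean $x$ has, in general, a total mass that depends on the histogram. We ask when it does not. On a compact convex domain of any dimension this happens for infinitely many $n$ only if, in suitable lattice coordinates, the domain is a product of dilated standard simplices and the distribution is a product of multinomials. On the half-line, a stochastically increasing family with the property for all large $n$ is mixed Poisson. On the line there are examples of mass one. The proof for compact domains also shows that a polarized Kähler metric on a compact toric manifold is a product of Fubini–Study metrics if all its Tian–Yau–Zelditch coefficients are constant.

## 0. Introduction and summary

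Gawronski and Stadtmüller [12] study the generalized Bernstein functions

$$B_n(f;x)=\sum_j f\Big(\frac jn\Big)p_{jn}(x),\qquad x\in J. \tag{0.1}$$

Here $\{p_{j1}(x)\}$ is a probability distribution on the lattice points of $J$ with mean $x$, each $p_{j1}$ is continuous, and $\{p_{jn}(x)\}$ is the $n$-fold convolution. We call such a system a *lattice family*. In [12] $J$ is an interval; we also admit closed convex sets $J\subset\mathbf R^d$ with interior points. If $h_j$ is the fraction of a sample assigned to the node $j/n$, the associated density estimator (cf. [11], [18]) is the smoothed histogram

$$\hat f(x)=n^d\sum_j h_j\,p_{jn}(x). \tag{0.2}$$

The local theory of [12] treats all lattice families alike. However, (0.2) need not integrate to one, and usually no fixed factor repairs this. We regard every probability vector $(h_j)$ on the nodes of $J$, boundary nodes included, as a possible histogram. Then the mass of $\hat f$ is finite and independent of the histogram exactly when

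$$\int_J p_{jn}(x)\,dx=c_n<\infty\qquad\text{for all } j\in nJ\cap\mathbf Z^d. \tag{U$_n$}$$

The three examples of [12], the binomial, Poisson and negative binomial families, all satisfy this, with $c_n=1/(n+1)$, $1/n$ and, for $n\ge2$, $1/(n-1)$. Which other families do, and on which domains? We consider

(i) compact domains of arbitrary dimension (Sections 2, 3),

(ii) the half-line and the line (Section 4),

(iii) an application to Bergman kernels of toric manifolds (Section 5).

(i) A compact $J$ carrying a lattice family is a lattice polytope. Let $\Sigma_d=\{x\in\mathbf R^d: x_i\ge0,\ \sum x_i\le1\}$. We prove that (U$_n$) holds for infinitely many $n$ only if $J=m_1\Sigma_{d_1}\times\dots\times m_q\Sigma_{d_q}$, up to an affine automorphism of $\mathbf Z^d$, and the family is a product of multinomials. The distributions need not form an exponential family, nor even be parametrized by their mean: Theorem 2 determines all *random* distributions on the lattice points of a lattice polytope whose convolution powers are uniform on average.

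This is a converse to Bayes's observation [3] that a coin with uniformly distributed bias gives a uniformly distributed number of heads. The classical converse [16] assumes the binomial model and recovers the prior; for Bayes's argument in exponential families see [9]. Theorem 2 recovers the domain, the model and the prior together.

(ii) On $[0,\infty)$ we assume (U$_n$) for all large $n$. A stochastically increasing family is then mixed Poisson, that is, of the type introduced by Baskakov [2]. If the second moments are at most $C(1+x^2)$, then mass one characterizes the Poisson family without any monotonicity (Theorem 3). On $\mathbf R$ band-limited kernels give mass one. But if all absolute central moments are bounded in $x$, the distributions can have neither finite support nor exponential tails (Theorem 4). We do not classify the families on unbounded domains beyond these statements.

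(iii) Zelditch [21] related Bernstein polynomials to Bergman kernels of toric manifolds. In that language, (U$_n$) for an exponential family says that a metric is balanced. Arezzo, Loi and Zuddas [1] raise the problem of characterizing the metrics whose Tian–Yau–Zelditch coefficients are all constant. Theorem 5 solves it for compact toric manifolds of every dimension.

Constancy of the coefficients is weaker than having infinitely many balanced multiples, which is the hypothesis of the homogeneity conjecture of [1]. That conjecture is proved in [1] for toric Kähler–Einstein manifolds of dimension at most four, by excluding isometric immersions into projective space; see [10], [14] for further results on such immersions. Theorem 5 assumes neither an immersion nor the Einstein condition.

The method is to continue the identity (U$_n$) to negative real $n$. At the largest real zero of the Ehrhart polynomial, positivity restricts certain alternating vertex counts to the values 0 and 1, and this determines the polytope.

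## 1. Auxiliary results

In Sections 1–3, $J\subset\mathbf R^d$ is a $d$-dimensional lattice polytope. By Ehrhart's theorem, $L(n)=\#(nJ\cap\mathbf Z^d)$ is a polynomial of degree $d$ with $L(0)=1$ (see [4]).

Call $\tau\in\mathbf R^d$ *generic* if $\langle\cdot,\tau\rangle$ separates the vertices of $J$. For a vertex $v$ of a face $F$, let $\mathcal E_F(v)$ be the set of primitive lattice vectors along the edges of $F$ leaving $v$. The polytope is *smooth* if every $\mathcal E_J(v)$ is a basis of $\mathbf Z^d$.

By Brion's theorem [5], [4] there are rational functions $C_v$ of $e^{\tau_1},\dots,e^{\tau_d}$, finite at generic $\tau$, such that for $n\in\mathbf N$

$$\sum_{j\in nJ\cap\mathbf Z^d}e^{\langle j,\tau\rangle}=\chi(n,\tau),\qquad\text{where}\quad \chi(s,\tau):=\sum_v C_v(\tau)e^{s\langle v,\tau\rangle}. \tag{1.1}$$

The last sum runs over the vertices. For smooth $J$,

$$C_v(\tau)=\prod_{e\in\mathcal E_J(v)}\big(1-\exp\langle e,\tau\rangle\big)^{-1}. \tag{1.2}$$

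A random smooth convex function $\Lambda$ on $\mathbf R^d$ is called *admissible* if it has the following properties:

- $\Lambda(0)=0$, and $\nabla\Lambda$ takes its values in $J$;
- for all $\tau$ and $\lambda_0\in\mathbf R$, the function $\lambda\mapsto\Lambda(\lambda\tau)$ extends holomorphically to a non-random neighbourhood of $\lambda_0$, with a non-random bound.

We write $G=e^\Lambda$ and

$$R_n(\tau):=L(n)\,E\,G(\tau)^n-\sum_{j\in nJ\cap\mathbf Z^d}e^{\langle j,\tau\rangle}.$$

For fixed $\tau$, the variable $G(\tau)$ lies between two positive constants.

The main example is $G(\tau)=\sum_jP(j)e^{\langle j,\tau\rangle}$, where $P$ is a random distribution on $J\cap\mathbf Z^d$. Its logarithm is admissible, since for $|\operatorname{Im}\lambda|\max_j|\langle j,\tau\rangle|\le1$ all the numbers $e^{\lambda\langle j,\tau\rangle}$ lie in the sector $|\arg z|\le1$.

**Lemma 1.** *Let $\Lambda$ be admissible. Suppose that for every generic $\tau$ and every $k\ge0$*

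$$\liminf_{n\to\infty}\Big|\frac{d^k}{d\lambda^k}R_n(\lambda\tau)\Big|_{\lambda=0}=0 .$$

*Then for all real $s$ and all generic $\tau$*

$$L(s)\,E\,G(\tau)^s=\chi(s,\tau). \tag{1.3}$$

*In particular $R_n\equiv0$ for every $n\in\mathbf N$.*

**Proof.** The function $\lambda\mapsto L(s)Ee^{s\Lambda(\lambda\tau)}-\chi(s,\lambda\tau)$ is analytic for $\lambda>0$ and has at most a pole at $0$. Since $\Lambda(0)=0$, each of its Laurent coefficients at $0$ is a polynomial in $s$. For $s=n$ the function equals $R_n(\lambda\tau)$. Hence each of these polynomials tends to zero along a sequence of integers, and so vanishes identically. Now put $\lambda=1$. ∎

**Lemma 2.** *Let $P$ be a random distribution on $J\cap\mathbf Z^d$ with $EP^{*n}(j)=1/L(n)$ for all $n$ and all $j\in nJ\cap\mathbf Z^d$. Then $J$ is smooth.*

**Proof.** Translate a given vertex to $0$, and let $S$ be the semigroup of lattice points in the cone spanned by $J$. Let $j_1,\dots,j_k$ be distinct irreducible elements of $S$, that is, non-zero elements which are not sums of two non-zero elements. They lie in $nJ$ for large $n$, and

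$$P^{*n}(0)=P(0)^n,\qquad P^{*n}(j_i)=nP(0)^{n-1}P(j_i).$$

Therefore

$$\frac1{L(n-1)}=EP(0)^{n-1}\ge E\Big[P(0)^{n-1}\Big(P(0)+\sum_iP(j_i)\Big)\Big]=\frac{1+k/n}{L(n)} .$$

Since $L(n)/L(n-1)=1+d/n+O(n^{-2})$, we get $k\le d$. The irreducible elements generate $S$, and $S$ generates the group $\mathbf Z^d$. Thus they form a basis of $\mathbf Z^d$ which spans the cone. ∎

**Lemma 3.** *For $\beta\in\mathbf C$,*

$$\int_0^\infty\log|1-\beta^2t^2|\,\frac{dt}{t^2}=\pi|\operatorname{Im}\beta| .$$

*The integral of the absolute value of the integrand is at most $C|\beta|$, with an absolute constant $C$.*

**Proof.** By scaling we may take $|\beta|=1$. Then $|1-t^2|\le|1-\beta^2t^2|\le1+t^2$ gives an integrable majorant. If $\beta=\pm ic$ with $\operatorname{Re}c>0$, integration by parts gives $\int_0^\infty t^{-2}\log(1+c^2t^2)\,dt=\pi c$, and we take real parts. Real $\beta$ follows by dominated convergence. ∎

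We also use Landau's theorem [19, Ch. II, Theorem 5b] in the following form. Let $Y$ be a bounded positive random variable. If $EY^s$, $s>0$, continues analytically along an interval $(-t_0,\infty)$, then $EY^s$ is finite on that interval and equals the continuation.

## 2. Determination of the domain

The first half of topic (i) is proved for all admissible functions, since Section 5 needs this generality.

**Theorem 1.** *Suppose that $J$ is smooth and that (1.3) holds for some admissible $\Lambda$. Then, up to an affine automorphism of $\mathbf Z^d$,*

$$J=m_1\Sigma_{d_1}\times\dots\times m_q\Sigma_{d_q},\qquad m_i\in\mathbf N. \tag{2.1}$$

**Proof.** *Step 1. Inequalities on faces.* Put $g(y)=\inf_\tau G(\tau)e^{-\langle y,\tau\rangle}$. This random function is upper semicontinuous, and $0\le g\le1$. For a face $F$ let

$$G_F(\tau):=\max_{y\in F}g(y)e^{\langle y,\tau\rangle}.$$

By convexity $G_J=G$, the maximum being attained at $y=\nabla\Lambda(\tau)$.

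Choose $u$ such that $\langle\cdot,u\rangle$ attains its maximum $b$ over $J$ exactly on $F$. By compactness and semicontinuity, $e^{-\lambda b}G(\tau+\lambda u)$ decreases to $G_F(\tau)$ as $\lambda\to\infty$. Passing to the limit in (1.3) and using (1.2), we obtain for $s>0$ and generic $\tau$

$$L(s)\,E\,G_F(\tau)^s=\chi_F(s,\tau):=\sum_{v\in F}e^{s\langle v,\tau\rangle}\prod_{e\in\mathcal E_F(v)}\big(1-\exp\langle e,\tau\rangle\big)^{-1}. \tag{2.2}$$

For a vertex this reads $L(s)Eg(v)^s=1$. Hence $L>0$ on $[0,\infty)$, and letting $s\to0$ shows that $g(v)>0$ almost surely. Let $-t_0$ be the largest real zero of $L$, with $t_0=\infty$ if there is none. By Landau's theorem, (2.2) holds for all $s>-t_0$.

Let $w$ be the *top* vertex of $F$, at which $\langle\cdot,\tau\rangle$ is largest. Put

$$N_F(\tau):=G_F(\tau)e^{-\langle w,\tau\rangle},\qquad Q_F(t,\tau):=\chi_F(-t,\tau)e^{t\langle w,\tau\rangle}.$$

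Then $Q_F(t,\tau)=L(-t)\,EN_F(\tau)^{-t}$ for $0<t<t_0$. Clearly $N_F(\tau)\ge g(w)$. Moreover, for faces $F'\subseteq F$ and any generic $\tau'$,

$$N_{F'}(\tau')\le\max_Fg\le C(\tau)N_F(\tau),$$

where $C(\tau)$ is non-random and independent of $\tau'$. It follows that

$$0\le Q_F(t,\tau)\le1,\qquad Q_F(t,\tau)\le C(\tau)^t\,Q_{F'}(t,\tau') \tag{2.3}$$

for $0<t<t_0$. By continuity this also holds at $t=t_0$ if $t_0$ is finite.

*Step 2. The value of $t_0$.* Each facet of $J$ has a *facet function*: the affine function with primitive integral linear part that vanishes on the facet and is non-negative on $J$. Let $m$ be the largest value taken on $J$ by any facet function. The facet functions vanishing at a vertex $v$ are the coordinates with respect to $\mathcal E_J(v)$. Hence for every vertex $v$ of a face $F$

$$F\subseteq\Big\{v+\sum_{e\in\mathcal E_F(v)}y_e\,e:\ 0\le y_e\le m\Big\}. \tag{2.4}$$

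Let $i(v)$ be the number of $e\in\mathcal E_F(v)$ with $\langle e,\tau\rangle>0$. As $\lambda\to\infty$,

$$Q_F(t,\lambda\tau)=\sum_{v\in F}(-1)^{i(v)}e^{-\lambda\delta_v(t)}(1+o(1)), \tag{2.5}$$

where

$$\delta_v(t):=\sum_{e\in\mathcal E_F(v)}\langle e,\tau\rangle_+-t\langle w-v,\tau\rangle .$$

We have $\delta_w=0$ and $i(w)=0$. The other $\delta_v$ are strictly decreasing in $t$ and have distinct slopes. Applying (2.4) to the point $w$ gives $\delta_v(1/m)\ge0$, with equality if and only if

$$w=v+m\sum_{e\in\mathcal E_F(v),\ \langle e,\tau\rangle>0}e . \tag{2.6}$$

Suppose that $1/m<t_1<t_0$, and take $F=J$. Choose a facet function with maximum $m$ and linear part $u$, and a vertex $v$ at which it vanishes. For generic $\tau$ close to $u$, the number $\delta_v(t_1)$ is close to $1-t_1m<0$. Choose $t\in(t_1,t_0)$ at which the exponents in (2.5) are distinct. Then $|Q_J(t,\lambda\tau)|\to\infty$, contrary to (2.3). Thus $t_0\le1/m$.

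Now (1.3) at $s=-t_0$ gives $Q_J(t_0,\cdot)=0$. If $t_0<1/m$, then (2.5) would give $Q_J(t_0,\lambda\tau)\to1$. Hence $t_0=1/m$.

By (2.3) and (2.5),

$$Z_F(\tau):=\lim_{\lambda\to\infty}Q_F(1/m,\lambda\tau)=1+{\sum_v}'(-1)^{i(v)}\in\{0,1\}, \tag{2.7}$$

where the sum runs over the vertices $v\ne w$ of $F$ that satisfy (2.6). Call $F$ *null* if $Z_F(\tau)=0$ for some generic $\tau$. We have just seen that $J$ is null. Letting $\tau'$ tend to infinity along a ray in (2.3) shows:

$$\text{if } F' \text{ is null and } F\supseteq F', \text{ then } Z_F(\tau)=0 \text{ for all generic }\tau. \tag{2.8}$$

This includes the case $F=F'$.

*Step 3. Some edge has lattice length $m$.* Since $J$ is null, there are vertices $v,w$ such that $w-v$ is $m$ times a sum of $k\ge1$ distinct elements of $\mathcal E_J(v)$. Choose such a pair with $k$ minimal. Let $F$ be the $k$-dimensional face spanned at $v$ by these elements.

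By minimality, a vertex contributing to the sum (2.7) for $F$ has $i=k$, so it is the bottom vertex of $F$. If $\tau$ is positive on $\mathcal E_F(v)$, then $w$ is the top vertex by (2.4), and $Z_F(\tau)=1+(-1)^k$. By (2.7), $k$ is odd and $F$ is null.

By (2.8) the bottom vertex therefore contributes for every generic $\tau$. For any vertex $v$ of $F$ put

$$D_v:=\sum_{e\in\mathcal E_F(v)}e,\qquad v':=v+mD_v .$$

Then $v'$ is a vertex of $F$, and it is on top whenever $v$ is at the bottom. Replacing $\tau$ by $-\tau$ gives $(v')'=v$, and hence also the converse implication. So the cones of $F$ at $v$ and $v'$ are opposite: $\mathcal E_F(v')=-\mathcal E_F(v)$.

The facet functions of $F$ are restrictions of facet functions of $J$, so they take values in $[0,m]$. Let $\mathcal N$ be the set of their linear parts. If $u\in\mathcal N$ and $u(D_v)\ne0$, the corresponding function changes by at least $m$ between $v$ and $v'$, so it vanishes at one of them. Thus for every vertex $v$ of $F$ and every $u\in\mathcal N$:

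$$u(D_v)=0,\quad\text{unless } u \text{ or } -u \text{ belongs to the basis dual to } \mathcal E_F(v). \tag{2.9}$$

Suppose that $k>1$. By minimality every edge then has length less than $m$. Fix $v$, write $\mathcal E_F(v)=\{e_1,\dots,e_k\}$, and let $e_1^*,\dots,e_k^*$ be the dual basis. Let $v_i$ be the neighbour of $v$ in direction $e_i$.

The dual basis at $v_i$ consists of the $e_l^*$, $l\ne i$, and a form $u_i$ with $u_i(e_i)=-1$. The facet belonging to $-e_i^*$ passes through $v'$ and so misses $v_i$. Hence $u_i$ lies in $\mathcal N_0:=\mathcal N\setminus\{\pm e_1^*,\dots,\pm e_k^*\}$. By (2.9) at $v_i$ we have $e_i^*(D_{v_i})=0$, and therefore $D_{v_i}=D_v-e_i$.

Applying (2.9) at both $v$ and $v_i$, we find $u(e_i)=0$ for every $u\in\mathcal N_0$ other than $\pm u_i$. Let $U$ be the sum of the forms in $\mathcal N_0$, where only one of $u,-u$ is taken if both occur. Then $U(e_i)=\pm1$ for each $i$, whereas

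$$\sum_{i=1}^kU(e_i)=U(D_v)=0 .$$

This is impossible for odd $k$. Hence $k=1$, and $F$ is a null edge of length $m$.

*Step 4. Splitting off a simplex.* Choose lattice coordinates in which this edge is $[0,me_1]$ and $\mathcal E_J(0)$ is the standard basis $e_1,\dots,e_d$. We first note:

$$\text{if } me_i \text{ is a vertex, then exactly two facet functions of } J \text{ depend on } x_i. \tag{2.10}$$

Indeed, such a function changes by at least $m$ along $[0,me_i]$, so it vanishes at exactly one end. At each end there is exactly one facet not containing the edge.

For $i=1$ the two functions are $x_1$ and $\ell=m-x_1-a_2x_2-\dots-a_dx_d$, with $a_i\in\mathbf Z$. For $i\ge2$ the face of $J$ in the $(x_1,x_i)$-plane is therefore

$$F_i=\{0\le x_i\le b,\ \ 0\le x_1\le m-a_ix_i\},$$

where $1\le b\le m$ and $a_ib\le m$. Since $x_1\le m$ on $J$, we have $a_i\ge0$.

Take $\tau$ for which $be_i$ is the top vertex of $F_i$. By (2.8), $Z_{F_i}(\tau)=0$, so a vertex with $i(v)=1$ contributes to (2.7). This means that an edge of $F_i$ of length $m$ ends at $be_i$. The two edges at this point have lengths $b$ and $m-a_ib$ if $a_ib<m$, and both have length $b$ if $a_ib=m$. Consequently $a_i>0$ forces $b=m$ and $a_i=1$.

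After renumbering, $\ell=m-x_1-\dots-x_{d_1}$, and $me_i$ is a vertex for each $i\le d_1$. By (2.10), no facet function other than $x_1,\dots,x_{d_1},\ell$ involves these variables. Hence $J=m\Sigma_{d_1}\times J'$, where $J'$ is a point or a smooth lattice polytope.

The function $\tau'\mapsto\Lambda(0,\tau')$ is admissible for $J'$, and $R_n(0,\tau')=0$ gives the hypothesis of Lemma 1 for $J'$. Induction on $d$ completes the proof. ∎

## 3. Determination of the distribution

We now complete topic (i). A multinomial distribution with $m$ trials and $d+1$ cells is regarded as a distribution on $m\Sigma_d\cap\mathbf Z^d$ by omitting one count.

**Theorem 2.** *Let $J$ be a $d$-dimensional lattice polytope and $P$ a random probability distribution on $J\cap\mathbf Z^d$. Put*

$$\varepsilon_n:=\sum_{j\in nJ\cap\mathbf Z^d}\Big|EP^{*n}(j)-\frac1{L(n)}\Big| .$$

*The following statements are equivalent.*

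(a) *$\varepsilon_n=0$ for all $n\in\mathbf N$.*

(b) *$\liminf_{n\to\infty}n^K\varepsilon_n=0$ for every $K$.*

(c) *Up to an affine automorphism of $\mathbf Z^d$, the polytope has the form (2.1), and $P$ is the product of $q$ multinomial distributions with $m_1,\dots,m_q$ trials, whose vectors of cell probabilities are independent and uniformly distributed on their simplices.*

**Proof.** Dirichlet's integral shows that (c) implies (a), and (a) trivially implies (b).

Assume (b), and let $G$ be the moment generating function of $P$. The derivative in Lemma 1 is $O(n^{d+k}\varepsilon_n)$. Hence (1.3) holds, and so does (a). By Lemma 2 and Theorem 1 we may assume (2.1).

Write the generating polynomial of $P$ in homogeneous form $H(z)$, where $z=(z^1,\dots,z^q)$ and $z^i\in\mathbf R^{d_i+1}$. It is homogeneous of degree $m_i$ in $z^i$, and $H(\mathbf 1)=1$ for $\mathbf 1=(1,\dots,1)$. The distribution in (c) corresponds to

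$$H_0(z)=\prod_{i=1}^q\langle U^i,z^i\rangle^{m_i},$$

with independent uniform probability vectors $U^i$. Both distributions satisfy (a), so $EH(z)^n=EH_0(z)^n$ for all $n$. These variables are bounded, and therefore

$$H(z)\text{ and }H_0(z)\text{ have the same distribution for each real }z. \tag{3.1}$$

Fix a real vector $\xi$ and write

$$\gamma(t):=H(\mathbf 1+t\xi)=\prod_{\nu=1}^{m_1+\dots+m_q}(1+\beta_\nu t).$$

The coefficients of $\gamma$, and hence the $\beta_\nu$, have a non-random bound. Lemma 3 and Fubini's theorem give

$$\pi E\sum_\nu|\operatorname{Im}\beta_\nu|=\int_0^\infty\big(E\log|\gamma(t)|+E\log|\gamma(-t)|\big)\frac{dt}{t^2}.$$

By (3.1) the right side is the same as for $H_0$, for which it is zero. So almost surely all $\beta_\nu$ are real, simultaneously for all rational $\xi$, and by continuity for all $\xi$.

Next,

$$\log\gamma(t)=tA_1(\xi)-\tfrac12t^2A_2(\xi)+O(t^3),$$

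with a non-random bound for the remainder. Here $A_1(\xi)=\sum\beta_\nu$ is a linear form, and $A_2(\xi)=\sum\beta_\nu^2$ is a positive semidefinite quadratic form. By (3.1), the distribution of $A_1(\xi)$ and the expectation of $A_2(\xi)$ are the same as for $H_0$. Write $A_1(\xi)=\sum_im_i\langle X^i,\xi^i\rangle$. By the Cramér–Wold theorem, $(X^1,\dots,X^q)$ is distributed as $(U^1,\dots,U^q)$.

Let $\xi$ be supported in the $i$-th block of coordinates. Then at most $m_i$ of the $\beta_\nu$ are non-zero, so

$$A_2(\xi)\ge A_1(\xi)^2/m_i .$$

For $H_0$ this is an equality, so both sides have the same expectation. Thus almost surely equality holds for all such $\xi$.

It follows that $A_2$ vanishes on the vectors of the $i$-th block orthogonal to $X^i$. Being semidefinite, it vanishes on the sum of these subspaces. For $\xi$ in that sum all $\beta_\nu$ are zero, so $H(\mathbf 1+\xi)=1$. In other words, $H(z)=1$ whenever $\langle X^i,z^i\rangle=1$ for all $i$. Homogeneity gives $H(z)=\prod_i\langle X^i,z^i\rangle^{m_i}$, which is (c). ∎

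**Corollary.** *A lattice family on a compact convex domain $J\subset\mathbf R^d$ satisfies* (U$_n$) *for infinitely many $n$ if and only if, up to an affine automorphism of $\mathbf Z^d$, the domain has the form (2.1) and $\{p_{j1}(x)\}$ is the product of multinomials with $m_1,\dots,m_q$ trials and mean $x$. In that case, for all $n$,*

$$\int_J\hat f(x)\,dx=\prod_{i=1}^q\prod_{\nu=1}^{d_i}\frac{m_in}{m_in+\nu}.$$

**Proof.** Every point of $J$ is a mean of lattice points of $J$, so $J$ is a lattice polytope. Apply Theorem 2 to $P=\{p_{j1}(x)\}$ with $x$ uniform on $J$. A product of multinomials is determined by its mean, and continuity removes the exceptional null set. The mass equals $n^d\operatorname{vol}(J)/L(n)$. ∎

**Remark.** By de Finetti's theorem, Theorem 2 describes all infinite exchangeable sequences in $J\cap\mathbf Z^d$ whose $n$-th partial sum is uniform on $nJ\cap\mathbf Z^d$ for infinitely many $n$. For every other such sequence there is a $K$ with $\varepsilon_n\ge n^{-K}$ for all large $n$.

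## 4. Unbounded intervals

We turn to topic (ii), beginning with the half-line.

**Theorem 3.** *Let $\{p_{j1}(x)\}$ be a lattice family on $[0,\infty)$ which satisfies* (U$_n$) *for all large $n$.*

(i) *If $\sum_{j\ge k}p_{j1}(x)$ is non-decreasing in $x$ for every $k$, then there is a random variable $W>0$ with $EW=1$ such that*

$$p_{j1}(x)=E\Big[e^{-xW}\frac{(xW)^j}{j!}\Big]. \tag{4.1}$$

*Conversely, (4.1) satisfies* (U$_n$) *with $c_n=E(W_1+\dots+W_n)^{-1}$ whenever this is finite, the $W_i$ being independent copies of $W$.*

(ii) *If $\sum_jj^2p_{j1}(x)\le C(1+x^2)$ and $c_n=1/n$ for all large $n$, then $p_{j1}(x)=e^{-x}x^j/j!$.*

**Proof.** For $0<s\le1$ put $\Gamma(x,s)=\sum_jp_{j1}(x)(1-s)^j$, and let $\phi=p_{01}$. For all large $n$,

$$\int_0^\infty\Gamma(x,s)^n\,dx=\frac{c_n}s=\int_0^\infty\phi(sx)^n\,dx. \tag{4.2}$$

By uniqueness in the Hausdorff moment problem, the images of Lebesgue measure under $\Gamma(\cdot,s)$ and $\phi(s\,\cdot)$ agree on $(0,1]$.

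(i) Both functions are continuous and non-increasing, so they coincide. Thus $\phi(y)=\Gamma(x,y/x)$ for $0<y\le x$, which shows that $\phi$ is completely monotone. Since $\phi(0)=1$, Bernstein's theorem gives $\phi(y)=Ee^{-yW}$, and (4.1) follows. Finiteness of $c_n$ forces $W>0$, and the mean condition gives $EW=1$. For the converse, $p_{jn}$ is (4.1) with $W$ replaced by $W_1+\dots+W_n$, and we integrate in $x$.

(ii) Now (4.2) also holds with $e^{-sx}$ in place of $\phi(sx)$. Put

$$V=\frac{1-\Gamma(x,s)}s,\qquad V_0=\frac{1-e^{-sx}}s .$$

Both tend to $x$ as $s\to0$. For $x\ge1$ the Paley–Zygmund inequality gives $\sum_{j\ge x/2}p_{j1}(x)\ge1/(8C)$. Hence $V,V_0\ge c\min(x,1/s)$ there, with $c>0$.

Let $\psi\in C^1[0,\infty)$ be non-increasing with compact support. By the preceding remarks there is an $R$ beyond the support such that, for all small $s$,

$$\int_0^R\big(\psi(V)-\psi(V_0)\big)\,dx=0. \tag{4.3}$$

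Let $\mu_k(x)\in[0,\infty]$ be the $k$-th factorial moment. Let $k\ge2$, and suppose that $\mu_i(x)=x^i$ almost everywhere for $i<k$. Taylor's formula with integral remainder, applied to each $(1-s)^j$, gives

$$\Gamma(x,s)=\sum_{i<k}\frac{(-sx)^i}{i!}+\frac{(-s)^k}{k!}T(x,s),\qquad 0\le T(x,s)\uparrow\mu_k(x)\quad(s\downarrow0).$$

The same holds for $e^{-sx}$, with a remainder $T_0\uparrow x^k$. So (4.3) becomes

$$\int_0^R\eta\,T\,dx=\int_0^R\eta\,T_0\,dx,\qquad \eta:=\int_0^1\big|\psi'\big(V_0+y(V-V_0)\big)\big|\,dy .$$

The function $\eta$ is bounded and tends to $|\psi'(x)|$. Since $\psi$ is arbitrary, Fatou's lemma shows that $\mu_k$ is integrable on bounded intervals. Dominated convergence then gives $\int|\psi'|(\mu_k-x^k)\,dx=0$ for all such $\psi$. Hence $\mu_k(x)=x^k$ almost everywhere.

By induction all moments are those of the Poisson distribution, which is determined by its moments. Continuity extends the conclusion to every $x$. ∎

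On the line we use the band-limited kernels familiar from sampling theory [6].

**Theorem 4.** (i) *Let $K$ be an even probability density in the Schwartz class whose characteristic function $\hat K$ is supported in $(-\pi,\pi)$. Then $p_{j1}(x)=K(j-x)$ is a lattice family on $\mathbf R$ satisfying* (U$_n$) *with $c_n=1/n$ for all $n$.*

(ii) *Let a lattice family on $\mathbf R$ satisfy* (U$_n$) *for infinitely many $n$, and suppose that $\sup_x\sum_j|j-x|^kp_{j1}(x)<\infty$ for every $k$. Then its central moments do not depend on $x$. In particular, none of its distributions has a moment generating function that is finite in a neighbourhood of $0$.*

**Proof.** (i) Poisson summation gives $\sum_jK(j-x)e^{ijt}=\hat K(t)e^{ixt}$ for $|t|\le\pi$. So the weights sum to one and have mean $x$. The same formula for $K^{*n}$ shows that $p_{jn}(x)=K^{*n}(j-nx)$, and this has integral $1/n$.

(ii) The cumulants $\kappa_k(x)$ are bounded and continuous for $k\ge2$. Suppose that those of orders $2,\dots,k-1$ are constant. The $\nu$-th cumulant of the mean of $n$ observations is $n^{1-\nu}\kappa_\nu$. So each central moment of this mean is independent of $x$ up to $O(n^{-k})$, except for the term $n^{1-k}\kappa_k(x)$ in the $k$-th moment.

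Let $f\in C_c^\infty(\mathbf R)$. Use Taylor's formula with remainder of order $2k$ near the support of $f$, and Markov's inequality of order $2k$ away from it. This gives

$$\int B_n(f;x)\,dx=\int f\,dx+\frac{n^{1-k}}{k!}\int\kappa_kf^{(k)}\,dx+O(n^{-k}).$$

Under (U$_n$) the left side equals $c_n\sum_jf(j/n)=nc_n\big(\int f+O(n^{-k})\big)$. Taking $\int f=1$ shows that $nc_n\to1$ along the given sequence. Taking $\int f=0$ then gives $\int\kappa_kf^{(k)}=0$. Hence $\kappa_k$ is a polynomial, and being bounded it is constant.

The centred distributions at $x$ and $x+\frac12$ thus have equal moments and disjoint supports. Neither is determined by its moments, which gives the last assertion. ∎

**Remarks.** 1. On $[0,\infty)$ and on $\mathbf R$, condition (U$_n$) makes the Kantorovich operator $B_n^*$ of [12] multiply integrals by $nc_n$. Hence the iterated estimator $\hat D_{r,n}$ of [12] has the non-random mass $1-(1-nc_n)^r$.

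2. Compactness is essential for the product structure in (2.1). Let $J=\{x_1,x_2\ge0,\ x_1+x_2\ge1\}$ and $y=x_1+x_2-1$. Take one plus a Poisson variable with mean $y$, and split it binomially in the ratio $x_1:x_2$. For $j_1+j_2=n+k$,

$$\int_Jp_{jn}\,dx=\frac1{n+k+1}\int_0^\infty e^{-ny}\frac{(ny)^k}{k!}(1+y)\,dy=\frac1{n^2}.$$

This is the probabilistic form of the regular quantization of the Simanca metric found in [8].

## 5. Toric metrics with constant Bergman coefficients

For topic (iii), let $\mathcal L$ be an ample line bundle on a compact complex manifold $M$ of dimension $d$. Let $\omega\in c_1(\mathcal L)$ be a Kähler form, and give $\mathcal L$ a hermitian metric with curvature form $\omega$. We normalize the volume to one and write $E$ for the average over $M$.

The Bergman density is $\rho_n=\sum_i|s_i|^2$, where $(s_i)$ is an orthonormal basis of $H^0(M,\mathcal L^n)$. By [20], [13] there is an expansion

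$$\rho_n\sim a_0n^d+a_1n^{d-1}+a_2n^{d-2}+\cdots \tag{5.1}$$

in every $C^k$-norm, and $a_1$ is a non-zero constant multiple of the scalar curvature.

We need two facts about Kähler metrics of constant scalar curvature. They are real analytic, by elliptic regularity [15]. The identity component of their isometry group is a maximal compact subgroup of the connected automorphism group $\operatorname{Aut}_0(M)$ [7].

**Theorem 5.** *Let $M$ be a compact toric manifold and $\omega\in c_1(\mathcal L)$ a Kähler form for which all coefficients in (5.1) are constant. Then $(M,\omega)$ is a product of complex projective spaces, each carrying a multiple of the Fubini–Study metric.*

**Proof.** The scalar curvature is constant. Maximal compact subgroups are conjugate, so after applying an automorphism we may assume that $\omega$ is invariant under the compact torus.

We use the standard description of this situation [21, Section 2]. The pair $(M,\mathcal L)$ corresponds to a smooth lattice polytope $J$. On the open orbit put $\theta_i=\log|z_i|^2$. There the hermitian metric is $e^{-\Phi(\theta)}$ with $\Phi$ convex, and $\nabla\Phi$ extends to the moment map $\mu:M\to J$. The monomials $z^j$, $j\in nJ\cap\mathbf Z^d$, form an orthogonal basis of $H^0(M,\mathcal L^n)$. Hence

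$$\rho_n=\sum_j\frac{e^{\langle j,\theta\rangle-n\Phi(\theta)}}{E\,e^{\langle j,\theta\rangle-n\Phi(\theta)}},\qquad E\rho_n=L(n). \tag{5.2}$$

Since the coefficients are constant, $\rho_n-L(n)=O(n^{-K})$ for every $K$ and in every $C^k$-norm.

Let $z$ be a random point of $M$, distributed according to the volume, and put

$$\Lambda(\tau):=\Phi(\theta+\tau)-\Phi(\theta)=\int_0^1\big\langle\mu(e^{y\tau/2}z),\tau\big\rangle\,dy .$$

Here $e^{\tau/2}z$ denotes the torus action. The moment map is real analytic because $\omega$ is. So $\Lambda$ is real analytic on $\mathbf R^d\times M$, and by compactness it is admissible.

From (5.2) we obtain the exact identity

$$E\big[G(\tau)^n\rho_n(e^{\tau/2}z)\big]=\sum_{j\in nJ\cap\mathbf Z^d}e^{\langle j,\tau\rangle},$$

and therefore

$$R_n(\tau)=E\big[G(\tau)^n\big(L(n)-\rho_n(e^{\tau/2}z)\big)\big].$$

At $\tau=0$ each derivative of $G^n$ grows at most polynomially in $n$. The second factor and all its derivatives are $O(n^{-K})$ for every $K$. Hence Lemma 1 applies.

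By Theorem 1 the polytope has the form (2.1), so $M=\mathbf{CP}^{d_1}\times\dots\times\mathbf{CP}^{d_q}$. After another automorphism, $\omega$ is invariant under the maximal compact subgroup $\prod_iPU(d_i+1)$. An invariant Kähler form is a sum of positive multiples of the Fubini–Study forms of the factors. ∎
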